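\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dP}{\,\mathrm{d}P}
\newcommand{\dv}{\,\mathrm{dvol}}

\title{The dimension of the positive semi-definite embedding\\ is bounded by the geometry of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-definite programs built from geometric data are observed to have solutions of very low rank, whereas the general theory guarantees only a rank of order $\sqrt n$ for $n$ points. We prove a constant bound for the positive semi-definite embedding of Fanuel, Aspeel, Delvenne and Suykens. For data sampled from a compact manifold of any dimension, with a small bandwidth above the connectivity scale, the rank of every solution is bounded independently of the sample size, of the bandwidth and of the ambient dimension. Every second-order critical point of the Burer--Monteiro factorization obeys the same bound, so that a constant number of columns removes all spurious local optima. Both results also hold for the minimum bisection relaxation of any graph with volume doubling and a Poincar\'e inequality. On a closed manifold, we identify the limits of the embedding as the centered sphere-valued maps of least Dirichlet energy. For curves and surfaces, the bound then becomes topological: for large samples, the rank is at most $3$ on a closed curve, $4$ on a topological sphere and $7-\chi$ on a surface of Euler characteristic $\chi$.
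\end{abstract}

\section{Introduction}

Most methods of manifold learning ask the user for the dimension of the embedding. With Diffusion Maps~\cite{CL}, for instance, one decides how many eigenvectors of a diffusion kernel to keep. The SDP embedding of Fanuel, Aspeel, Delvenne and Suykens~\cite{FADS} has no such parameter. It solves a semi-definite program over $n\times n$ matrices, and its dimension is the rank of the solution. In their simulations, this rank is typically two or three over a wide range of bandwidths, and they compute the solution with a non-convex iteration on a thin factor. They motivate the low rank by a reformulation in terms of the nuclear norm, but they do not bound it.

The general theory does not account for these observations. It provides one solution of rank at most $\sqrt{2n}$~\cite{Barvinok,Pataki}, and it justifies the non-convex approach for generic costs when the factor has about $\sqrt{2n}$ columns~\cite{BVB}. The smoothness of the kernel is no explanation either, since the number of eigenvalues of the diffusion kernel which are close to $1$ diverges as the bandwidth decreases. We show here that the geometry of the data is enough to bound the rank by a constant. We first fix the notations, and then describe the results informally.

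\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. Matrices are in bold, $\|\cdot\|_*$ is the nuclear norm and $|\cdot|$ is the Euclidean norm. A \emph{weighted graph} on $[n]$ consists of a positive probability vector $\nu$, symmetric weights $w_{ij}\ge0$ (loops are allowed) and a metric $\rho_{ij}$, whose closed balls are denoted by $B(i,s)$. For scalar or vector-valued functions on $[n]$, we put $\int f=\sum_i\nu_if_i$. The norms $\|f\|_p$ and the average $f_B$ over a set $B$ refer to $\nu$. We define
\[
(Lf)_i=\frac1{\nu_i}\sum_jw_{ij}(f_i-f_j),\qquad
\Gamma(f,g)_i=\frac1{2\nu_i}\sum_jw_{ij}(f_i-f_j)\cdot(g_i-g_j),
\]
\[
E(f,g)=\int\Gamma(f,g)=\int f\cdot Lg,\qquad
\|\nabla f\|_1=\sum_{i,j}w_{ij}\rho_{ij}|f_i-f_j|,
\]
with $\Gamma(f)=\Gamma(f,f)$ and $E(f)=E(f,f)$. The product rule reads $L(fg)=fLg+gLf-2\Gamma(f,g)$. Finally, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Each section says what the constants $C$ depend on.

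\subsection{Setting and overview of the results}
Let $x_1,\dots,x_n\in\R^d$ and let $\sigma>0$ be a bandwidth. Put $K(x,y)=e^{-|x-y|^2/\sigma^2}$, $K_{ij}=K(x_i,x_j)$, $m_i=\sum_jK_{ij}$ and $m_{\rm tot}=\sum_im_i$. The program of~\cite{FADS}, with the diagonal bound chosen there, is
\begin{equation}\label{eq:SDP}
\max_{\mathbf B\succeq0}\Tr(\bar{\mathbf A}\mathbf B)\ \text{ subject to }\diag(\mathbf B)\le\diag(\bar{\mathbf A}),
\quad\text{where }\ \bar{\mathbf A}_{ij}=\frac{K_{ij}}{\sqrt{m_im_j}}-\frac{\sqrt{m_im_j}}{m_{\rm tot}}.\tag{SDP}
\end{equation}
The eigendecomposition of a solution gives a factorization $\mathbf B_\star=\bm\Xi\bm\Xi^\top$ with $\rank(\mathbf B_\star)$ columns, and $x_i$ is mapped to the $i$-th row of $\bm\Xi$. In practice, one writes $\mathbf B_{ij}=(\bar{\mathbf A}_{ii}\bar{\mathbf A}_{jj})^{1/2}\,u_i\cdot u_j$ and solves the Burer--Monteiro problem~\cite{BM}
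\begin{equation}\label{eq:BM}
\max_{u_1,\dots,u_n\in\Sph^{r-1}}\ \sum_{i,j}\mathbf J_{ij}\,u_i\cdot u_j,
\quad\text{where }\ \mathbf J_{ij}=(\bar{\mathbf A}_{ii}\bar{\mathbf A}_{jj})^{1/2}\bar{\mathbf A}_{ij}.\tag{BM}
\end{equation}

\paragraph{Bounded dimension} Let the points be sampled from a compact connected $k$-dimensional manifold, with a density bounded above and below. Theorem~\ref{thm:sample} gives a number $R$, which depends only on the volume growth and on the Poincar\'e constant of this distribution, with the following property. If $\sigma$ is small and $n\sigma^k\ge C\log n$, then, with high probability, \emph{every solution of~\eqref{eq:SDP} has rank at most $R$, and for $r>R$ every second-order critical point of~\eqref{eq:BM} solves~\eqref{eq:SDP}}. This is a statement about the exact rank, and no genericity is assumed. It follows from our main result, the deterministic Theorem~\ref{thm:graph}, which also covers the minimum bisection relaxation on grids and regular meshes of any dimension.

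\paragraph{Continuum limit} On a closed manifold $X$ with sampling distribution $P$, Theorem~\ref{thm:limit} states that the normalized out-of-sample extension of the embedding converges along subsequences, as $n\to\infty$ and $\sigma\to0$, to solutions of
\begin{equation}\label{eq:HM}
\min_{r\ge1}\ \min_{u\in H^1(X;\R^r)}\int_X|\nabla u|^2\dv\ \text{ subject to } |u|=1\text{ a.e. and }\int_Xu\dP=0.\tag{HM}
\end{equation}
The SDP embedding therefore computes a harmonic map under a centering constraint. For curves and surfaces, this yields the explicit bounds of the abstract, whatever the metric and the smooth positive density.

\paragraph{Idea of the proof} All coordinates of a critical point $u$, except possibly one, solve an equation $Lf=Vf$. The potential $V$ is essentially the energy density of $u$. It can be bounded in $L^1$, but it may concentrate, so that the usual eigenvalue counting does not apply. We prove instead the inequality $\|LF\|_1\lesssim\|F\|_1$ for blocks $F$ of coordinates. The function $\mu=(V-L)|F|$ is non-negative, and its mass is essentially $\|LF\|_1$. Suppose that this mass is much larger than $\|F\|_1$. Then the second-order condition forces $\mu$ to be nearly equidistributed, while the first-order condition makes $\mu$ nearly orthogonal to $a\cdot u$ for every Lipschitz field $a$. These two facts are incompatible when $a$ is a smoothed copy of $u$, because $a\cdot u$ is then close to $1$ on average.

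\subsection{Outline}
Section~\ref{sec:graph} proves the deterministic result, and Section~\ref{sec:sample} applies it to random samples. The continuum limit is the subject of Section~\ref{sec:limit}. Examples are given in Section~\ref{sec:examples}, and earlier work is discussed in Section~\ref{sec:related}. The appendices contain the dual certificate and a convergence guarantee for the projected power method.

\section{Discussion of the problem on a graph}\label{sec:graph}

Let $\kappa\ge4$ and $0<\sigma\le1$. We call a weighted graph \emph{$(\kappa,\sigma)$-regular} if its diameter is at most $\kappa$ and if the following holds for all $i,j\in[n]$, all $s\ge\sigma$ and all $f:[n]\to\R$:
\begin{itemize}
\item[(G1)] (volume) $\nu(B(i,2s))\le\kappa\,\nu(B(i,s))$ and $\nu(B(i,s))\le\kappa s^{1/\kappa}$;
\item[(G2)] (Poincar\'e inequality) $\int_{B(i,s)}|f-f_{B(i,s)}|^2\le\kappa s^2\int_{B(i,\kappa s)}\Gamma(f)$;
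\item[(G3)] (locality) $\sum_lw_{il}\rho_{il}^2\le\kappa\nu_i$, \ $\sum_lw_{il}\ge\nu_i/(\kappa\sigma^2)$ \ and \ $w_{ij}\le\kappa\sigma^{-\kappa}\nu_i\nu_j$.
\end{itemize}
The last condition says that a typical edge has length at most of order $\sigma$. It implies $\Gamma(f)\le\kappa\Lip(f)^2$. In this section, constants depend on $\kappa$ only, and $D=\log_2\kappa\ge2$.

For $\beta\in[0,\infty]$, we consider the program
\begin{equation}\label{eq:SDPb}
\min_{\mathbf B\succeq0}\ \sum_{i,j}w_{ij}(1-\mathbf B_{ij})+\beta\,\nu^\top\mathbf B\nu\ \text{ subject to }\diag(\mathbf B)=\bm1,\tag{SDP$_\beta$}
\end{equation}
and its factorized form, obtained with $\mathbf B_{ij}=u_i\cdot u_j$,
\begin{equation}\label{eq:BMb}
\min_{u:[n]\to\Sph^{r-1}}E(u)+\beta\Big|\int u\Big|^2.\tag{BM$_\beta$}
\end{equation}
For $\beta=\infty$, the last term is replaced by the constraint $\nu^\top\mathbf B\nu=0$, that is, $\int u=0$. This is the usual relaxation of minimum bisection. The \emph{rank} of $u$ is the dimension of the span of $u_1,\dots,u_n$.

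A field $\xi:[n]\to\R^r$ is \emph{tangent} if $\xi_i\cdot u_i=0$ for all $i$. We say that $u$ is \emph{stable} if there are $V:[n]\to\R$ and $c\in\R^r$ such that
\begin{gather}
Lu+c=Vu,\qquad c\cdot\int u\ge0,\label{eq:first}\\
Q(\xi):=E(\xi)-\int V|\xi|^2\ge0\quad\text{for all tangent $\xi$ with }\int\xi=0.\label{eq:second}
\end{gather}
For finite $\beta$, a \emph{second-order critical point} is a point where the Riemannian gradient vanishes and the Hessian is positive semi-definite. This means that~\eqref{eq:first} holds with $c=\beta\int u$ and that $Q(\xi)+\beta|\int\xi|^2\ge0$ for all tangent $\xi$. For $\beta=\infty$, it is a feasible point which satisfies the Lagrange conditions~\eqref{eq:first} and~\eqref{eq:second}. In both cases, it is stable.

\begin{theorem}[Bounded rank and absence of spurious optima]\label{thm:graph}
For every $\kappa\ge4$, there are $R<\infty$ and $\sigma_0>0$ such that the following holds for every $(\kappa,\sigma)$-regular graph with $\sigma\le\sigma_0$, every $\beta\in[0,\infty]$ and every $r$.
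\begin{itemize}
\item[(i)] Every second-order critical point of~\eqref{eq:BMb} has rank at most $R$.
\item[(ii)] Every solution of~\eqref{eq:SDPb} has rank at most $R$.
\item[(iii)] If $r>R$, the Gram matrix of every second-order critical point of~\eqref{eq:BMb} solves~\eqref{eq:SDPb}.
\end{itemize}
\end{theorem}

The proof uses two lemmas about the graph and two estimates for stable maps. The threshold $\sigma_0$ is decreased finitely many times along the way.

\subsection{Averaging at a fixed scale}
The first lemma is the standard discrete convolution on a doubling space.

\begin{lemma}\label{lem:avg}
Let $2\sigma\le s\le1$.
\begin{itemize}
\item[(a)] There is a linear operator $S_s$ of rank at most $Cs^{-D}$ such that, for scalar or vector-valued $f$,
\begin{gather*}
\|S_sf\|_\infty\le\|f\|_\infty,\qquad\|S_sf\|_1\lesssim\|f\|_1,\\
\|S_sf\|_\infty+s\Lip(S_sf)\lesssim s^{-D}\|f\|_1,\qquad\|f-S_sf\|_2^2\lesssim s^2E(f).
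\end{gather*}
\item[(b)] There is a map $\Phi:[n]\to\Sph^{N-1}$ with non-negative coordinates, where $N\lesssim s^{-D}$, such that $E(\Phi)\lesssim s^{-2}$ and $|\int h\Phi|^2\le\kappa(2s)^{1/\kappa}$ for all $h:[n]\to[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a maximal set of vertices at mutual distances larger than $s$. The balls $B(z,s/2)$, $z\in\mathcal N$, are disjoint. By doubling, each has measure $\gtrsim s^D$, so that $|\mathcal N|\lesssim s^{-D}$, and each vertex lies in at most $C$ of the balls $B(z,2\kappa s)$. Put $t_z(i)=\min\{1,(2-\rho_{iz}/s)_+\}$. At every vertex, one of these functions equals $1$. Hence the vectors with coordinates
\[
\varphi_z=\frac{t_z}{\sum_{z'}t_{z'}},\qquad\Phi_z=\frac{t_z}{(\sum_{z'}t_{z'}^2)^{1/2}}
\]
are $C/s$-Lipschitz, in the $\ell^1$ and $\ell^2$ norms respectively. Define $S_sf=\sum_z\varphi_zf_{B(z,2s)}$. The first three inequalities in (a) follow from the volume and overlap bounds. For the last one, integrate $|f-S_sf|^2\le\sum_z\varphi_z|f-f_{B(z,2s)}|^2$ and use (G2) and the overlap bound. For (b), the Cauchy--Schwarz inequality and (G1) give $\sum_z(\int h\Phi_z)^2\le\sum_z\nu(B(z,2s))\int\Phi_z^2\le\kappa(2s)^{1/\kappa}$.
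\end{proof}

\subsection{A compactness estimate in $L^1$}
The next lemma adapts the truncation method for elliptic equations with $L^1$ data~\cite{BG}.

\begin{lemma}\label{lem:L1}
Let $2\sigma\le s\le1$ and let $f:[n]\to\R$ satisfy $\|f\|_1+\|Lf\|_1\le1$. Then
\[
\text{(a)}\quad\|\nabla f\|_1\lesssim\|f\|_1^{1/4}+\sigma\log(1/\sigma),\qquad\qquad
\text{(b)}\quad\|f-S_sf\|_1\lesssim s^{1/D}.
\]
\end{lemma}

\begin{proof}
For $t\in2^{\mathbb Z}$, put $f^t=\sign(f)\min\{(|f|-t)_+,t\}$ and $\omega(t)=\nu(|f|>t)$, so that $f=\sum_tf^t$. Since $f^t$ is a non-decreasing $1$-Lipschitz function of $f$, we have $E(f^t)\le E(f^t,f)=\int f^tLf\le t$. Only the edges which meet $\{|f|>t\}$ contribute to $\|\nabla f^t\|_1$. By Cauchy--Schwarz and (G3),
\begin{equation}\label{eq:level}
\|\nabla f^t\|_1\lesssim\sqrt{t\,\omega(t)},\qquad\|f^t\|_1\le t\,\omega(t)\le\min\{t,\|f\|_1\}.
\end{equation}

(Intermediate levels.) For $2\sigma\le s'\le1$, Lemma~\ref{lem:avg} and $\omega(t)\le1/t$ give
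\[
\|f^t\|_2\le\|f^t-S_{s'}f^t\|_2+\omega(t)^{1/2}\|S_{s'}f^t\|_\infty\le Cs'\sqrt t+C_1(s')^{-D}t^{-1}\|f^t\|_2.
\]
If $t\ge2C_1$, we take $s'=\max\{2\sigma,(2C_1/t)^{1/D}\}$ and absorb the last term. As $t^2\omega(2t)\le\|f^t\|_2^2$, we obtain
\begin{equation}\label{eq:decay}
t\,\omega(t)\lesssim t^{-2/D}+\sigma^2\qquad\text{for }t\ge1,
\end{equation}
the case of bounded $t$ being trivial.

(High levels.) Let $\delta_i=\sum_jw_{ij}/\nu_i\ge1/(\kappa\sigma^2)$. We have $f_i=(Lf)_i/\delta_i+\sum_jw_{ij}f_j/(\nu_i\delta_i)$, and by (G3) the second term is at most $\kappa^2\sigma^{-\kappa}$ in absolute value. Let $T$ be the least power of two above this number. Then $h=\sum_{t\ge T}f^t$ satisfies $|h_i|\le|(Lf)_i|/\delta_i$. Since $\sum_jw_{ij}\rho_{ij}\le\nu_i\sqrt{\kappa\delta_i}$, it follows that
\begin{equation}\label{eq:high}
\|h\|_1\le\kappa\sigma^2,\qquad\|\nabla h\|_1\le2\sum_i\nu_i|h_i|\sqrt{\kappa\delta_i}\le2\kappa\sigma.
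\end{equation}

(Summation.) By~\eqref{eq:level} and~\eqref{eq:decay}, we have $\|\nabla f^t\|_1\lesssim\|f\|_1^{1/4}t^{1/4}$ for $t<1$, and $\|\nabla f^t\|_1\lesssim\|f\|_1^{1/4}t^{-1/(2D)}+\sigma$ for $t\ge1$. There are at most $C\log(1/\sigma)$ levels between $1$ and $T$. With~\eqref{eq:high}, this proves (a).

For (b), let $t_0\in[1/s,2/s)$ be a power of two and let $f'=\sum_{t<t_0}f^t$ be the truncation of $f$ at $\pm t_0$. As above, $E(f')\le t_0$, so that $\|f'-S_sf'\|_1\lesssim\sqrt s$. By~\eqref{eq:decay} and~\eqref{eq:high}, $\|f-f'\|_1\lesssim s^{2/D}+\sigma^2\log(1/\sigma)\lesssim s^{2/D}$. We conclude because $S_s$ is bounded on $L^1$.
\end{proof}

\subsection{A priori bound on the multipliers}\label{sec:apriori}
Let $u$ be stable. Taking the scalar product of~\eqref{eq:first} with $u$, and integrating~\eqref{eq:first}, we find
\begin{equation}\label{eq:Vc}
V=\Gamma(u)+c\cdot u,\qquad c=\int Vu.
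\end{equation}
Put $\Theta=E(u)+|c|$, so that $\int|V|\le\Theta$. The bilinear form of $Q$ satisfies $|Q(\xi,\eta)|\le\|\xi\|_Q\|\eta\|_Q$, where $\|\xi\|_Q^2=E(\xi)+\int|V||\xi|^2$.

To use~\eqref{eq:second}, we need to correct the mean of a tangent field. For $b\in\R^r$, let
\[
Z_b=b-(b\cdot u)u.
\]
This field is tangent, $|Z_b|\le|b|$ and $\|Z_b\|_Q^2\le5\Theta|b|^2$. Its mean is $(\mathbb I-\bm\Sigma)b$, where $\bm\Sigma=\int uu^\top$. Let $U$ be the sum of the eigenspaces of $\bm\Sigma$ with eigenvalue at most $1/2$. Since $\Tr\bm\Sigma=1$, it has codimension at most one. On $U$, the matrix $\mathbb I-\bm\Sigma$ has an inverse of norm at most $2$.

Now let $\psi$ be a scalar function with $\int\psi=0$ and $|\psi|\le2$. Put $\bm\Sigma_\psi=\int\psi uu^\top$, so that $\|\bm\Sigma_\psi\|_*\le2$ and $\int\psi Z_b=-\bm\Sigma_\psi b$. The space $U_\psi=\{b:\bm\Sigma_\psi b\in U\}$ has codimension at most one. On this space, we define
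\begin{equation}\label{eq:eta}
\mathbf T=-(\mathbb I-\bm\Sigma)^{-1}\bm\Sigma_\psi,\qquad\eta_b=\psi Z_b-Z_{\mathbf Tb}.
\end{equation}
Then $\eta_b$ is tangent with mean zero, and $\|\mathbf T\|_*\le4$.

\begin{lemma}\label{lem:apriori}
There is $r_0=r_0(\kappa)$ such that $\Theta\lesssim1$ for every stable $u$, provided that $r\ge r_0$ and $\sigma\le\sigma_0$.
\end{lemma}

\begin{proof}
(Scalar test functions.) Let $\psi$ be as above. We have $\eta_b-\psi b=-\psi(b\cdot u)u-Z_{\mathbf Tb}$. Summing over an orthonormal basis of $U_\psi$, with the Frobenius norm on matrices, we get
\[
\sum_b\|\eta_b-\psi b\|_Q^2\le2\|\psi uu^\top\|_Q^2+10\,\Theta\|\mathbf T\|_*^2\lesssim\Theta+E(\psi).
\]
One of the terms is thus at most $C(\Theta+E(\psi))/r$. Since $Q(\eta_b)\ge0$ and $\|\psi b\|_Q^2\le E(\psi)+4\Theta$,
\begin{equation}\label{eq:scalar}
\int V\psi^2\le E(\psi)+Cr^{-1/2}\big(\Theta+E(\psi)\big).
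\end{equation}

(Localization.) Fix $s$ with $\kappa(2s)^{1/\kappa}=400^{-2}$, and let $\Phi$ be given by Lemma~\ref{lem:avg}. Let $h:[n]\to[0,1]$ satisfy $E(h)\le\Theta$, and put $y=h\Phi-\int h\Phi$. Then $\big||y|^2-h^2\big|\le3/400$. Moreover $E(y)\le E(h)+E(\Phi)$, because $|h_i\Phi_i-h_j\Phi_j|^2=(h_i-h_j)^2+h_ih_j|\Phi_i-\Phi_j|^2$. We sum~\eqref{eq:scalar} over the $N\lesssim1$ coordinates of $y$. If $r_0$ is large enough, this gives
\begin{equation}\label{eq:hardy}
\int Vh^2\le E(h)+H,\qquad\text{where }H=C+\Theta/100.
\end{equation}

(Two choices of $h$.) With $h=1$, we find $E(u)\le E(u)+c\cdot\int u=\int V\le H$. If $c\ne0$, let $e=c/|c|$ and $h=(e\cdot u)_+$. Then $E(h)\le E(u)$ and $Vh^2\ge|c|h^3$, so that $|c|\int h^3\le2H$. Since $\int e\cdot u\ge0$, we have $\int(e\cdot u)^2\le\int|e\cdot u|\le2\int h$. Using~\eqref{eq:Vc} and $h\le\frac14+3h^3$, we obtain
\[
|c|=\int V\,e\cdot u\le E(u)+2|c|\int h\le H+\frac{|c|}2+12H.
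\]
Hence $\Theta\le27H=27C+\frac{27}{100}\Theta$, and the lemma follows.
\end{proof}

\subsection{A Bernstein inequality for the coordinates}
We come to the central estimate. The case $\bm\Pi u=F$ gives Theorem~\ref{thm:graph}, and the case $\bm\Pi u=0$ is used in Section~\ref{sec:limit}.

\begin{proposition}\label{prop:bernstein}
Let $u$ be stable, with $r\ge r_0$ and $\sigma\le\sigma_0$. There is a subspace $U_\star\subset\R^r$ of codimension at most $2$, which contains $\{u_1,\dots,u_n\}^\perp$, with the following property. Let $W\subset U_\star$ be a subspace of dimension $27$, with orthogonal projector $\bm\Pi$. Let $F:[n]\to W$ solve $LF=VF$, and assume that $\bm\Pi u=F$ or $\bm\Pi u=0$. Then
\[
\|LF\|_1\lesssim\|F\|_1.
\]
\end{proposition}

\begin{proof}
(The test function.) By Lemmas~\ref{lem:avg} and~\ref{lem:apriori}, there is a scale $s$, depending only on $\kappa$, such that $a=S_su$ satisfies $|a|\le1$, $\Lip(a)\lesssim1$ and $\|a-u\|_2\le1/2$. Put
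\[
\alpha=\int a\cdot u\in[1/2,1],\qquad\psi=a\cdot u-\alpha.
\]
Then $\int\psi=0$, $|\psi|\le2$ and $E(\psi)\lesssim1$. We take $U_\star=U\cap U_\psi$. Below, $b$ runs over an orthonormal basis of $W$. The fields $\eta_b$ of~\eqref{eq:eta} satisfy $\|\eta_b\|_Q\lesssim1$.

(A non-negative density.) Write $F_i=g_iv_i$, where $g_i=|F_i|$ and $v_i$ is a unit vector of $W$, chosen arbitrarily if $g_i=0$. Put $\theta_{ij}=v_i\cdot v_j$. The equation $LF=VF$ reads $\sum_jw_{ij}g_jv_j=(\sum_jw_{ij}-\nu_iV_i)g_iv_i$. Taking the scalar product with $v_i$, we get
\begin{equation}\label{eq:parallel}
\Big(\sum_jw_{ij}-\nu_iV_i\Big)g_i=\sum_jw_{ij}g_j\theta_{ij},\qquad
\sum_jw_{ij}g_jv_j=\Big(\sum_jw_{ij}g_j\theta_{ij}\Big)v_i.
\end{equation}
The first identity gives Kato's inequality~\cite{Kato} in the form
\[
\mu_i:=\big((V-L)g\big)_i=\frac1{\nu_i}\sum_jw_{ij}g_j(1-\theta_{ij})\ge0.
\]
Put $\varepsilon=\int g$ and $\bar\mu=\int\mu=\int Vg$. By~\eqref{eq:Vc} and Lemma~\ref{lem:apriori},
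\begin{equation}\label{eq:mass}
\int g\,\Gamma(u)\le\bar\mu+C\varepsilon,\qquad\|LF\|_1=\int|V|g\le\bar\mu+C\varepsilon.
\end{equation}

(Variations of the direction $v$.) Consider the symmetric matrices
\[
\mathbf Y_i=g_i(\bm\Pi-v_iv_i^\top),\qquad
\mathbf G_i=\frac1{\nu_i}\sum_jw_{ij}g_j(v_j-v_i)(v_j-v_i)^\top.
\]
We have $\mathbf G\succeq0$ and $\Tr\mathbf G=2\mu$. The fields $\mathbf Yb$ are tangent, since $\mathbf Yu=\mathbf Y\bm\Pi u=0$. Expanding $\mathbf G_i$ with the second identity of~\eqref{eq:parallel} gives
\[
\sum_jw_{ij}g_jv_jv_j^\top=\nu_i\mathbf G_i+\sum_jw_{ij}g_j(2\theta_{ij}-1)\,v_iv_i^\top.
\]
With the first identity, this yields $(V-L)(gvv^\top)=\mathbf G-\mu vv^\top$. Therefore
\begin{equation}\label{eq:M}
\mathbf M:=(V-L)\mathbf Y=\mu(\bm\Pi+vv^\top)-\mathbf G,\qquad\Tr\mathbf M=26\mu,\qquad\|\mathbf M\|_{op}\le2\mu.
\end{equation}
The gap between the trace and the operator norm is the reason for using a block of coordinates. For every field $\xi$, we have $Q(\mathbf Yb,\xi)=-\int\xi\cdot\mathbf Mb$. In particular,
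\[
\sum_bQ(\mathbf Yb)=-\int\Tr(\mathbf Y\mathbf M)\le-24\int g\mu\le0.
\]
The mean of $\mathbf Yb$ lies in $W\subset U$ and has norm at most $\varepsilon$. So there is a vector $p_b$ with $|p_b|\le2\varepsilon$ such that the tangent field $\xi_b=\mathbf Yb-Z_{p_b}$ has mean zero. Since $|Q(\mathbf Yb,Z_{p_b})|\le4\varepsilon\bar\mu$,
\begin{equation}\label{eq:xi}
\sum_bQ(\xi_b)\lesssim\varepsilon\bar\mu+\varepsilon^2.
\end{equation}

(Use of the second-order condition.) We expand
\[
\sum_bQ(\xi_b,\eta_b)=-\int\psi\,\big(\Tr\mathbf M-u^\top\mathbf Mu\big)+\int\sum_b\mathbf Tb\cdot(\mathbb I-uu^\top)\mathbf Mb-\sum_bQ(Z_{p_b},\eta_b).
\]
By~\eqref{eq:M}, we have $|\int\psi\,u^\top\mathbf Mu|\le4\bar\mu$. In absolute value, the second term is at most $\|\mathbf T\|_*\int\|\mathbf M\|_{op}\le8\bar\mu$, and the third is at most $C\varepsilon$. Put $I=\int(a\cdot u)\mu$, so that $-\int\psi\mu=\alpha\bar\mu-I$. Since $26\alpha\ge13$, we find
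\[
\sum_bQ(\xi_b,\eta_b)\ge\bar\mu-26|I|-C\varepsilon.
\]
By~\eqref{eq:second}, the form $Q$ obeys the Cauchy--Schwarz inequality on tangent fields of mean zero. Together with~\eqref{eq:xi}, this gives
\begin{equation}\label{eq:equi}
\bar\mu\lesssim|I|+\varepsilon+\sqrt{\varepsilon\bar\mu}.
\end{equation}

(Use of the first-order condition.) By the definition of $\mu$ and by~\eqref{eq:first},
\begin{align*}
I&=\int ga\cdot Vu-E(g,a\cdot u)=E(ga,u)-E(g,a\cdot u)+\int ga\cdot c\\
&=\frac12\sum_{i,j}w_{ij}(a_i-a_j)\cdot(g_ju_i-g_iu_j)+\int ga\cdot c.
\end{align*}
Now $|a_i-a_j|\lesssim\rho_{ij}$ and $|g_ju_i-g_iu_j|\le g_i|u_i-u_j|+|g_i-g_j|$. By (G3) and Cauchy--Schwarz, $\sum_jw_{ij}\rho_{ij}|u_i-u_j|\lesssim\nu_i\Gamma(u)_i^{1/2}$. Hence, using~\eqref{eq:mass},
\[
|I|\lesssim\int g\,\Gamma(u)^{1/2}+\|\nabla g\|_1+\varepsilon\lesssim\sqrt{\varepsilon\bar\mu}+\|\nabla F\|_1+\varepsilon.
\]

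(Conclusion.) We insert this bound in~\eqref{eq:equi}, absorb $\sqrt{\varepsilon\bar\mu}$ and use~\eqref{eq:mass}. The result is
\[
\lambda:=\|F\|_1+\|LF\|_1\lesssim\|F\|_1+\|\nabla F\|_1.
\]
If $F\neq0$, we apply Lemma~\ref{lem:L1}(a) to the $27$ coordinates of $F/\lambda$ and obtain $1\lesssim(\|F\|_1/\lambda)^{1/4}+\sigma\log(1/\sigma)$. For $\sigma_0$ small enough, this gives $\lambda\lesssim\|F\|_1$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:graph}}
\begin{proof}[Proof of Theorem~\ref{thm:graph}]
(i) Let $u$ be stable. By~\eqref{eq:Vc}, the vector $c$ lies in the span of the $u_i$, so that $u$ is still stable as a map into this span. We may therefore assume that $r$ is the rank of $u$, and that $r\ge r_0$. Let $s$ be a small scale. The vectors $b\in U_\star$ with $b\cdot c=0$ and $S_s(b\cdot u)=0$ form a subspace of codimension at most $3+Cs^{-D}$ in $\R^r$. If $r\ge30+Cs^{-D}$, it contains a subspace $W$ of dimension $27$. The field $F=\bm\Pi u$ then satisfies $LF=VF$ and $S_sF=0$. Lemma~\ref{lem:L1}(b), applied to each coordinate, and Proposition~\ref{prop:bernstein} give
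\[
\|F\|_1\lesssim s^{1/D}\big(\|F\|_1+\|LF\|_1\big)\lesssim s^{1/D}\|F\|_1.
\]
We fix $s=s(\kappa)$ so small that this forces $F=0$, and we require $2\sigma_0\le s$. But $F=0$ is impossible, because the $u_i$ span $\R^r$. Hence $r\le R:=\max\{r_0,30+Cs^{-D}\}$.

(ii) A solution of rank $r\ge2$ is the Gram matrix of a global minimizer $u$ of~\eqref{eq:BMb} of rank $r$. For finite $\beta$, this is a second-order critical point. The same holds for $\beta=\infty$: the matrix $\mathbb I-\bm\Sigma$ is invertible when the rank is at least two, so that the constraint $\int u=0$ is a submersion at $u$ and the Lagrange conditions are necessary. Thus (i) applies.

(iii) By (i), the rank of $u$ is smaller than $r$. We conclude with Lemma~\ref{lem:dual} of Appendix~\ref{app:dual}.
\end{proof}

\section{SDP embedding of a random sample}\label{sec:sample}
Let $P$ be a probability measure on a compact set $X\subset\R^d$ of diameter at most $\Lambda$, and let $k\ge1$. We assume that, for all $x\in X$,
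\begin{itemize}
\item[(H1)] $\Lambda^{-1}s^k\le P(B(x,s))\le\Lambda s^k$ for $0<s\le1$;
\item[(H2)] $\int_{B(x,s)}|h-h_{B(x,s)}|^2\dP\le\Lambda s^2\int_{B(x,\Lambda s)}|\nabla h|^2\dP$ for all $s>0$ and all Lipschitz $h:X\to\R$.
\end{itemize}
Here the balls are Euclidean, the average refers to $P$, and $|\nabla h|(x)=\limsup_{y\to x}|h(y)-h(x)|/|y-x|$. These standard conditions hold for every bi-Lipschitz image of a compact connected $k$-dimensional Riemannian manifold, with or without boundary, equipped with a density bounded above and below. In this section, constants depend on $k$ and $\Lambda$ only.

\begin{theorem}[Dimension of the SDP embedding]\label{thm:sample}
There are $R$, $C$ and $\sigma_1>0$, depending only on $k$ and $\Lambda$, with the following property. Let $x_1,\dots,x_n$ be independent with law $P$, and let $\sigma\le\sigma_1$. With probability at least $1-C\sigma^{-k}e^{-n\sigma^k/C}$,
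\begin{itemize}
\item[(i)] every solution of~\eqref{eq:SDP} has rank at most $R$;
\item[(ii)] for every $r>R$, every second-order critical point of~\eqref{eq:BM} yields a solution of~\eqref{eq:SDP}.
\end{itemize}
\end{theorem}

\begin{proof}
(The good event.) Take a maximal subset of $X$ with mutual distances larger than $\sigma/4$, and let $X_z$ be its Voronoi cells. We have $X\cap B(z,\sigma/8)\subset X_z\subset B(z,\sigma/4)$. Hence $P(X_z)\asymp\sigma^k$, and there are at most $C\sigma^{-k}$ cells. By Chernoff's inequality, with the stated probability, each cell contains between $nP(X_z)/2$ and $2nP(X_z)$ sample points. We work on this event. For $x\in X$ and $s\ge\sigma$, the ball $B(x,s)$ then contains $\asymp n\min\{s,1\}^k$ sample points. A sum over dyadic annuli gives
\begin{equation}\label{eq:moments}
\sum_jK(x,x_j)\asymp n\sigma^k,\qquad\sum_jK(x,x_j)|x-x_j|^2\lesssim n\sigma^{k+2}\qquad\text{for all }x\in X.
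\end{equation}

(Change of variables.) Since $m_i^2/m_{\rm tot}\asymp\sigma^k$, the numbers $\tau_i=(1-m_i^2/m_{\rm tot})^{1/2}$ lie in $[1/2,1]$ if $\sigma_1$ is small. In particular, $\bar{\mathbf A}_{ii}=\tau_i^2/m_i>0$. Increasing a diagonal entry of $\mathbf B$ thus increases the objective, so that all the constraints of~\eqref{eq:SDP} are active at a solution. Put $q_i=\tau_i/m_i$ and $\gamma=4\pi^{k/2}\sigma^{k-2}$, and define
\begin{equation}\label{eq:graph}
\rho_{ij}=|x_i-x_j|,\qquad\nu_i=\frac{\tau_i}{\sum_j\tau_j},\qquad w_{ij}=\gamma K_{ij}q_iq_j,\qquad\beta=\frac{\gamma(\sum_j\tau_j)^2}{m_{\rm tot}}.
\end{equation}
We have $\mathbf J_{ij}=K_{ij}q_iq_j-\tau_i\tau_j/m_{\rm tot}$. For unit vectors $u_i$, it follows that
\[
\gamma\sum_{i,j}\mathbf J_{ij}\,u_i\cdot u_j=\sum_{i,j}w_{ij}-E(u)-\beta\Big|\int u\Big|^2.
\]
So~\eqref{eq:BM} is~\eqref{eq:BMb}, and~\eqref{eq:SDP} is~\eqref{eq:SDPb} up to a diagonal scaling, which preserves the rank. By Theorem~\ref{thm:graph}, it suffices to show that the graph~\eqref{eq:graph} is $(\kappa,\sigma)$-regular with $\kappa\lesssim1$. Since
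\[
\nu_i\asymp1/n,\qquad w_{ij}\asymp K_{ij}/(n^2\sigma^{k+2}),
\]
conditions (G1) and (G3) follow from the count of points in balls and from~\eqref{eq:moments}.

(Poincar\'e inequality.) Given $f:[n]\to\R$, let $\bar f_z$ be its arithmetic mean over the sample points of $X_z$. Let $D_z$ be the sum, over the cells $X_{z'}$ with $|z-z'|\le\sigma$, of the mean of $(f_i-f_j)^2$ over $x_i\in X_z$ and $x_j\in X_{z'}$. For these pairs $K_{ij}\gtrsim1$, so that
\begin{equation}\label{eq:Dz}
\sigma^kD_z\lesssim\sigma^2\sum_{x_i\in X_z}\nu_i\Gamma(f)_i.
\end{equation}
Let $h=\sum_z\varphi_z\bar f_z$, where the partition of unity $\varphi_z$ on $X$ is built as in Lemma~\ref{lem:avg}, at the scale $\sigma/4$. On $X_z$, we have $|h-\bar f_z|^2+\sigma^2|\nabla h|^2\lesssim D_z$. Consequently, for every real $t$,
\[
\sum_{x_i\in X_z}\nu_i(f_i-t)^2\lesssim\sigma^kD_z+\int_{X_z}(h-t)^2\dP.
\]
Let $s\ge\sigma$. We take $t=h_{B(x,2s)}$ and sum over the cells which meet $B(x,s)$, all of which lie in $B(x,2s)$. By (H2), the total is at most $Cs^2\sigma^{k-2}\sum_zD_z$, where the sum runs over the cells which meet $B(x,2\Lambda s)$. With~\eqref{eq:Dz}, this is (G2).
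\end{proof}

\section{Continuum limit and out-of-sample extension}\label{sec:limit}
In this section, $X\subset\R^d$ is a smooth closed connected submanifold of dimension $k$, with Laplace--Beltrami operator $\Delta$, and $\mathrm dP=p\dv$ with $p$ smooth and positive. We take one infinite sample, and bandwidths $\sigma=\sigma_n$ such that
\begin{equation}\label{eq:regime}
\sigma_n\to0,\qquad n\sigma_n^{k+2}/\log n\to\infty.
\end{equation}
By the Borel--Cantelli lemma, the event of Section~\ref{sec:sample} holds for all large $n$, almost surely. A subscript $n$ refers to the graph~\eqref{eq:graph}, for which $\beta_n\asymp\sigma_n^{-2}$. Constants do not depend on $n$. Our test functions are restrictions to $X$ of polynomials, which form a dense subalgebra of $C^2(X)$.

Let $u_n(i)$ be the normalized $i$-th row of $\bm\Xi$, completed by zeros to a vector of $\R^R$, where we take $R$ to be an integer. The out-of-sample extension of~\cite{FADS} maps $x\in X$ to a vector of prescribed length. In our notations, its direction is
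\begin{equation}\label{eq:oos}
\hat u_n(x)=\frac{\zeta_n(x)}{|\zeta_n(x)|},\qquad
\zeta_n(x)=\sum_jK(x,x_j)q_ju_n(j)-\frac{\sum_jK(x,x_j)}{m_{\rm tot}}\sum_j\tau_ju_n(j).
\end{equation}
Where $\zeta_n$ vanishes, we let $\hat u_n$ be a fixed unit vector.

\subsection{Operator discretization}
We need the usual pointwise consistency of graph Laplacians, for the particular weights~\eqref{eq:graph}.

\begin{lemma}\label{lem:consistency}
Almost surely, for all polynomials $\varphi$ and $\phi$, uniformly over the sample points,
\[
L_n\varphi\to-p^{-1}\Delta\varphi,\qquad\Gamma_n(\varphi,\phi)\to p^{-1}\nabla\varphi\cdot\nabla\phi.
\]
\end{lemma}

\begin{proof}
For smooth $h$, we have the expansion~\cite{CL}
\[
\pi^{-k/2}\sigma^{-k}\int_XK(x,y)h(y)\dv(y)=h(x)+\tfrac{\sigma^2}4\big(\Delta h+\omega_Xh\big)(x)+o(\sigma^2),
\]
uniformly in $x$, where the bounded function $\omega_X$ depends only on $X$. We apply it to $p$, $\varphi$ and $1$. Conditionally on $x_i$, the variables $K_{ij}$ are bounded with variance $O(\sigma^k)$, and the variables $K_{ij}(\varphi(x_i)-\varphi(x_j))/p(x_j)$ are $O(\sigma)$ with variance $O(\sigma^{k+2})$. Bernstein's concentration inequality, a union bound and~\eqref{eq:regime} give, almost surely and uniformly in $i$,
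\begin{gather*}
m_i=\pi^{k/2}n\sigma^kp(x_i)(1+o(\sigma)),\\
\sum_jK_{ij}\frac{\varphi(x_i)-\varphi(x_j)}{p(x_j)}=-\tfrac14\pi^{k/2}n\sigma^{k+2}\big(\Delta\varphi(x_i)+o(1)\big).
\end{gather*}
The first estimate implies $|\tau_i-\tau_j|\lesssim\sigma^k(\rho_{ij}+\sigma)$, and then $q_j/q_i=p(x_i)/p(x_j)+o(\sigma)+O(\sigma\rho_{ij})$. We insert this in
\[
(L_n\varphi)_i=\frac{\gamma q_i^2}{\nu_i}\sum_jK_{ij}\frac{q_j}{q_i}\big(\varphi(x_i)-\varphi(x_j)\big).
\]
By~\eqref{eq:moments}, the error terms contribute $o(1)$, and the first limit follows. It holds for all polynomials at once, because there are countably many monomials. The second limit follows from the product rule.
\end{proof}

\subsection{Compactness of the coordinates}
Almost surely, $\sum_i\nu_i\delta_{x_i}$ converges weakly to the atomless measure $P$. Hence there are maps $T_n:X\to[n]$ with $P(T_n=i)=\nu_i$ such that $x_{T_n(x)}\to x$ in measure. As in~\cite{GTS}, we identify a function $f$ on $[n]$ with $f\circ T_n$. This preserves integrals.

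\begin{lemma}\label{lem:compact}
A sequence $f_n$ such that $\|f_n\|_1+\|L_nf_n\|_1$ is bounded is relatively compact in $L^1(P)$.
\end{lemma}

\begin{proof}
Fix $s$. For large $n$, Lemma~\ref{lem:L1}(b) places $f_n$ within $Cs^{1/D}$ of $S_sf_n$. By Lemma~\ref{lem:avg}, the functions $S_sf_n$ extend to uniformly bounded and uniformly Lipschitz functions on $X$. They are relatively compact by the Arzel\`a--Ascoli theorem. Since $s$ is arbitrary, the sequence $f_n$ is totally bounded.
\end{proof}

\subsection{Passing to the limit}
For $k\le2$, let $\mathfrak m(X)$ be the largest multiplicity of the second eigenvalue of $-\Delta-\mathcal V$, over all smooth potentials $\mathcal V$. On a closed curve, $\mathfrak m\le2$, since the equation is an ordinary differential equation of order two. On surfaces, whatever the metric, $\mathfrak m\le3$ for the sphere~\cite{Cheng}, $\mathfrak m\le5$ for the projective plane and $\mathfrak m\le6$ for the torus~\cite{Besson}, $\mathfrak m\le5$ for the Klein bottle~\cite{Nadirashvili}, and $\mathfrak m\le5-\chi(X)$ if $\chi(X)<0$~\cite{Sevennec}.

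\begin{theorem}[Limit of the embedding and topological bound]\label{thm:limit}
Assume~\eqref{eq:regime}. Almost surely, the following holds for every choice of solutions $\mathbf B_n$ of~\eqref{eq:SDP}.
\begin{itemize}
\item[(i)] The sequence $\hat u_n$ is relatively compact in $L^2(P;\R^R)$, and all its limit points solve~\eqref{eq:HM}.
\item[(ii)] If $k\le2$, then $\rank(\mathbf B_n)\le1+\mathfrak m(X)$ for all large $n$. In particular, the rank is eventually at most $3$ on a closed curve, at most $4$ on a topological sphere, and at most $7-\chi(X)$ on any closed surface.
\end{itemize}
\end{theorem}

\begin{proof}
We append $\max\{r_0,27\}$ further zero coordinates to $u_n$. It remains a global minimizer of~\eqref{eq:BMb}, and is therefore stable, with multipliers $V_n$ and $c_n$. We use three consequences. By Lemma~\ref{lem:apriori}, the quantities $E_n(u_n)$, $|c_n|$ and $\int|V_n|$ are bounded. By Lemma~\ref{lem:dual},
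\begin{equation}\label{eq:certn}
\int V_nf^2\le E_n(f)\qquad\text{if }\int f=0.
\end{equation}
By Proposition~\ref{prop:bernstein}, with $W$ orthogonal to the values of $u_n$ and $F=fb$ for a unit vector $b\in W$,
\begin{equation}\label{eq:bernn}
\|L_nf\|_1\lesssim\|f\|_1\qquad\text{for all }f\in\ker(L_n-V_n).
\end{equation}

\noindent\textbf{Proof of (i).} By~\eqref{eq:first}, $\|L_nu_n\|_1$ is bounded. By Lemma~\ref{lem:compact}, any subsequence has a further subsequence along which $c_n\to c$ and $u_n\to u$ in $L^1$, hence in $L^2$. We have $|u|=1$, and $\int u\dP=0$ because $\int u_n=c_n/\beta_n\to0$.

(Gradients.) Let $\varphi$ be a polynomial. Since $|\Gamma_n(\varphi,u_n)|^2\lesssim\Gamma_n(u_n)$, the sequence $\Gamma_n(\varphi,u_n)$ is bounded in $L^2$. For a polynomial $\phi$, the product rule and Lemma~\ref{lem:consistency} give
\[
\int\phi\,\Gamma_n(\varphi,u_n)=\frac12\int u_n\big(L_n(\phi\varphi)+\phi L_n\varphi-\varphi L_n\phi\big)\to-\int_Xu\,\mathrm{div}(\phi\nabla\varphi)\dv.
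\]
The gradients of the coordinate functions span the tangent spaces of $X$. Hence $u\in H^1$, and
\begin{equation}\label{eq:weak}
\Gamma_n(\varphi,u_n)\rightharpoonup p^{-1}\nabla\varphi\cdot\nabla u\quad\text{weakly in }L^2(P).
\end{equation}
For a polynomial map $y$, we have $\Gamma_n(u_n)\ge2\Gamma_n(y,u_n)-\Gamma_n(y)$. We multiply by $\phi^2$, integrate, let $n\to\infty$, and then let $y\to u$ in $H^1$. This gives $\liminf\int\phi^2\Gamma_n(u_n)\ge\int_X\phi^2|\nabla u|^2\dv$.

(Optimality.) Put $\mathcal V=|\nabla u|^2+p\,c\cdot u$. Let $\phi$ be a polynomial with $\int\phi\dP=0$. Its discrete mean tends to zero. We subtract this mean, apply~\eqref{eq:certn} and pass to the limit, which gives
\begin{equation}\label{eq:cert}
\mathcal Q(\phi):=\int_X\big(|\nabla\phi|^2-\mathcal V\phi^2\big)\dv\ge0\qquad\text{if }\int_X\phi\dP=0.
\end{equation}
By density and Fatou's lemma, this extends to $\phi\in H^1$. If $y$ is feasible for~\eqref{eq:HM}, summing~\eqref{eq:cert} over its coordinates gives $\int_X|\nabla y|^2\dv\ge\int_X\mathcal V\dv=\int_X|\nabla u|^2\dv$. So $u$ solves~\eqref{eq:HM}.

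(Extension.) By~\eqref{eq:moments}, the second term of $\zeta_n$ is $O(|\int u_n|)=o(1)$, and $\sum_jK(x,x_j)q_j\asymp1$. Consider the operator which maps $f$ to $\sum_jK(\cdot,x_j)q_jf_j/\sum_jK(\cdot,x_j)q_j$. It is uniformly bounded from $L^1(\nu)$ to $L^1(P)$, because $q_j\int K(x,x_j)\dP(x)\lesssim1/n$. It reproduces each Lipschitz function up to $O(\sigma)$. Approximating $u$ in $L^1$ by Lipschitz maps, we see that the image of $u_n$ converges to $u$ in $L^1(P)$. As $|u|=1$, it follows that $\hat u_n\to u$ in measure, hence in $L^2(P)$.

\medskip
\noindent\textbf{Proof of (ii).} The coordinates of $u_n$ orthogonal to $c_n$ belong to $\ker(L_n-V_n)$, so that $\rank(\mathbf B_n)\le1+\dim\ker(L_n-V_n)$. Suppose that this kernel has dimension at least $\ell$ along a subsequence. We must show that $\ell\le\mathfrak m(X)$. We may assume that $u_n\to u$ and $c_n\to c$ as above.

(Regularity.) The values of $\mathcal Q$ at the coordinates of $u$ are non-negative and sum to zero. These coordinates therefore lie in the null space of the form~\eqref{eq:cert}. So there is a constant vector $c'$ such that, weakly,
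\[
-\Delta u=|\nabla u|^2u+p\big((c\cdot u)u-c'\big).
\]
If $k=1$, then $u''\in L^1$, and $u$ is smooth by bootstrapping. If $k=2$, we write $|\nabla u|^2u=\Omega\cdot\nabla u$ with $\Omega^{ab}=u^a\nabla u^b-u^b\nabla u^a$, following H\'elein~\cite{Helein}. By~\cite[Theorem~1.1]{ST}, an $H^1$ solution of $-\Delta u=\Omega\cdot\nabla u+h$ on a disc, with $\Omega\in L^2$ antisymmetric and $h\in L^q$ for some $1<q<2$, belongs to $W^{2,q}_{\rm loc}$. We apply this in isothermal coordinates for every $q<2$. Then $\nabla u$ belongs to every $L^q$ with $q<\infty$, and $u$ is again smooth by bootstrapping. In particular, $\mathcal V$ is smooth.

(Limits of kernel elements.) Let $f_n\in\ker(L_n-V_n)$ with $\|f_n\|_1=1$. By~\eqref{eq:bernn} and Lemma~\ref{lem:compact}, we have $f_n\to f$ in $L^1$ along a subsequence. For a polynomial $\varphi$, the product rule and~\eqref{eq:first} give an identity in which $V_n$ cancels:
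\begin{equation}\label{eq:current}
\int f_n\big(u_nL_n\varphi-2\Gamma_n(\varphi,u_n)\big)=\int\varphi\,(u_nL_nf_n-f_nL_nu_n)=c_n\int\varphi f_n.
\end{equation}
Only the product $f_n\Gamma_n(\varphi,u_n)$ requires care in the limit. The truncation of $f_n$ at $\pm t$ converges in $L^2$, and can be paired with~\eqref{eq:weak}. By~\eqref{eq:Vc} and~\eqref{eq:bernn}, we have $\int|f_n|\Gamma_n(u_n)\le\|L_nf_n\|_1+|c_n|\lesssim1$. By Cauchy--Schwarz, the remainder thus contributes at most $C\|(|f_n|-t)_+\|_1^{1/2}$, which tends to zero as $t\to\infty$, uniformly in $n$. Therefore
\[
\int_Xf\,\big(u\Delta\varphi+2\nabla\varphi\cdot\nabla u+p\varphi c\big)\dv=0.
\]
By density, this holds for all smooth $\varphi$. In the $b$-th coordinate, we take $\varphi=\phi u^b$ with $\phi$ smooth, and we sum over $b$. Since $|u|=1$, we obtain $\int_Xf(\Delta\phi+\mathcal V\phi)\dv=0$. By elliptic regularity, $f$ is a smooth element of $\ker(-\Delta-\mathcal V)$.

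(Dimension count.) By Auerbach's lemma, there are $f_n^1,\dots,f_n^\ell\in\ker(L_n-V_n)$ of unit $L^1$ norm such that $\|\sum_at_af_n^a\|_1\ge\max_a|t_a|$ for all $t\in\R^\ell$. Their limits along a subsequence are linearly independent, so that $\dim\ker(-\Delta-\mathcal V)\ge\ell$. By~\eqref{eq:cert}, this operator has at most one negative eigenvalue. Hence $0$ is either its first eigenvalue, which is simple, or its second one. We conclude that $\ell\le\mathfrak m(X)$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

\subsection{Minimum bisection}
For an unweighted graph, regularity reduces to two familiar conditions. They hold uniformly for the grids $[\ell]^k$ with $k$ fixed, and for meshes of bounded degree which are uniformly quasi-isometric to them.

\begin{corollary}\label{cor:bisection}
Consider a connected graph on $n\ge2$ vertices whose balls, for the graph distance, satisfy
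\[
|B(i,2t)|\le\Lambda|B(i,t)|,\qquad
\sum_{j\in B(i,t)}(f_j-f_{B(i,t)})^2\le\Lambda t^2\sum_{\text{edges }\{j,l\}\subset B(i,\Lambda t)}(f_j-f_l)^2
\]
for all $i$, all $t>0$ and all $f$. Then the three conclusions of Theorem~\ref{thm:graph} hold for its minimum bisection relaxation, with $R$ depending only on $\Lambda$.
\end{corollary}

\begin{proof}
Let $\ell$ be the diameter. Take $\sigma=1/\ell$, $\rho={\rm dist}/\ell$, $\nu_i=1/n$, $\beta=\infty$, and $w_{ij}=\ell^2/n$ on the edges. Doubling bounds the degrees by $\Lambda$ and gives $n\le\Lambda(2\ell)^{\log_2\Lambda}$, which proves (G3). Only the second part of (G1) remains to be checked. For an integer $1\le t\le\ell/6$, there is a vertex $j$ at distance $3t$ from $i$. The ball $B(j,t)$ lies in $B(i,4t)\setminus B(i,t)$ and has at least $\Lambda^{-2}|B(i,t)|$ vertices. So $|B(i,4t)|\ge(1+\Lambda^{-2})|B(i,t)|$, and we iterate. If $\sigma>\sigma_0$, then $n$ is bounded, and it suffices to take $R\ge n$ and to use Lemma~\ref{lem:dual}.
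\end{proof}

A bound on the degrees alone is not enough. On a vertex-transitive graph, an orthonormal basis of the second eigenspace of the Laplacian defines a map of constant norm. After scaling, it attains the spectral lower bound on the relaxation. There is thus a solution whose rank is the multiplicity of the second eigenvalue. For a connected Cayley graph of $\mathrm{SL}_2(\mathbb F_q)$ with $q$ an odd prime, this multiplicity is at least $(q-1)/2\asymp n^{1/3}$, by Frobenius' bound on the dimension of non-trivial representations.

\subsection{Spheres and uniformization}
Let $X=\Sph^k$ with the uniform distribution. A centered map satisfies $\int|\nabla u|^2\dv\ge k\int|u|^2\dv$, with equality only if it is linear. The solutions of~\eqref{eq:HM} are therefore the linear isometries. By Theorem~\ref{thm:limit}, the embedding recovers the sphere up to an isometry, and its dimension is eventually at least $k+1$. So $R$ must grow with the intrinsic dimension, and the bounds $3$ and $4$ of Theorem~\ref{thm:limit} cannot be lowered by more than one.

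For $k=2$, the Dirichlet energy is conformally invariant. If $X$ is any topological sphere, and if a conformal diffeomorphism $X\to\Sph^2$ sends $P$ to the uniform distribution, the embedding thus converges to this uniformizing map, up to isometries.

\section{Related work}\label{sec:related}

\paragraph{Rank of the solutions} The bound of Barvinok and Pataki~\cite{Barvinok,Pataki} is attained by Max-Cut relaxations of unweighted graphs~\cite{BN}, and the rank is of order $n^{2/5}$ for Gaussian costs~\cite{EH}. Solutions of constant rank are known to exist for related programs on graphs of bounded treewidth~\cite{GHW,LV}. This excludes planar grids, and also the Gaussian kernel, whose graph is complete.

\paragraph{Landscape of the factorization} For generic costs, second-order critical points are optimal when $r(r+1)/2>n$~\cite{BVB}, and this threshold is essentially sharp~\cite{WW}. For smaller $r$, they are optimal up to an error of order $1/r$ times the range of the objective~\cite{MMMO}. In our setting, this range is of order $\sigma^{-2}$, while the optimal value of~\eqref{eq:SDPb} is bounded. Exact guarantees for constant $r$ are known for non-negative couplings~\cite{MTG,LMZ} and for synchronization problems whose relaxation is tight~\cite{MB,Ling}. The case $\beta=0$ of Theorem~\ref{thm:graph} is of this kind, and its solution is the constant map. The centering term is what makes the embedding informative, and it breaks both the sign condition and, in general, the tightness. Wu~\cite{Wu} recently proved that non-flat second-order critical points are optimal when $r$ is at least twice the rank-width of the cost, a parameter which grows with $n$ already on planar grids.

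\paragraph{Harmonic maps into large spheres} The closest results in spirit come from eigenvalue optimization. Karpukhin and Stern~\cite{KS} show that, on a closed manifold of dimension $3$ to $5$, harmonic maps of low Morse index into large spheres lie in a subsphere of fixed dimension. Vinokurov~\cite{Vinokurov} shows, in all dimensions $k\ge3$, that a harmonic map of finite spectral index into the Hilbert sphere has a finite-dimensional image, and that such maps can be singular for $k\ge7$. These works rely on the regularity theory of harmonic maps from smooth manifolds. Proposition~\ref{prop:bernstein} needs no regularity, which is why it applies to graphs and is uniform in the discretization.

\paragraph{Origin of the techniques} Averaging the second variation over the fields $Z_b$ is classical for harmonic maps~\cite{Leung,SU}, and it underlies the landscape results~\cite{MTG,MMMO,MB}. The cancellation of the potential in~\eqref{eq:current} and in the estimate of $I$ is the conservation law of sphere-valued maps~\cite{Helein}. Bounding the dimension of a space of solutions with doubling, a Poincar\'e inequality and a reverse inequality is the strategy of Colding and Minicozzi~\cite{CM} and of Kleiner~\cite{Kleiner}, which Lee and Makarychev~\cite{LM} applied to eigenvalue multiplicities. What is new here is the reverse inequality in $L^1$, and its derivation from second-order optimality.

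\section{Conclusions}
On regular data and at small bandwidth, the SDP embedding has a bounded dimension, and a factorization of bounded width has no spurious local optimum. On a closed manifold, its limits are centered sphere-valued maps of least energy. The constant $R$ produced by the proof is large, and its true dependence on the intrinsic dimension remains open. The small bounds of Theorem~\ref{thm:limit} are proved for global solutions and in the absence of a boundary. It would be interesting to obtain widths of the same size for all second-order critical points.

\appendix
\section{Dual certificate}\label{app:dual}
Rank-deficient second-order critical points are known to be optimal~\cite{JBAS}. We recall the argument in our notations.

\begin{lemma}\label{lem:dual}
Let $u$ be a second-order critical point of~\eqref{eq:BMb} of rank smaller than $r$. Then $Q(f)\ge0$ for all scalar $f$ with $\int f=0$, and the Gram matrix of $u$ solves~\eqref{eq:SDPb}.
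\end{lemma}

\begin{proof}
Let $e$ be a unit vector orthogonal to all the $u_i$. The field $fe$ is tangent for every scalar $f$. Hence $Q(f)+\beta(\int f)^2\ge0$, with the convention $\infty\cdot0=0$. Summing over the coordinates of a feasible map $y$ into any sphere, we get $E(y)+\beta|\int y|^2\ge\int V$. By~\eqref{eq:Vc}, $\int V=E(u)+c\cdot\int u$ is the objective value of $u$.
\end{proof}

\section{Numerical method}
The projected power method of~\cite{FADS} multiplies the factor by $\mathbf J$ and normalizes its rows. Replacing $\mathbf J$ by $\mathbf J+\alpha\mathbb I$ only adds a constant to the objective of~\eqref{eq:BM}, and gives the damped iteration
\[
\mathcal P(u)_i=z_i/|z_i|,\qquad z=(\mathbf J+\alpha\mathbb I)u.
\]

\begin{corollary}
On the event of Theorem~\ref{thm:sample}, let $r>R$ and let $\alpha$ be large enough, depending on $\mathbf J$. For almost every initial point in $(\Sph^{r-1})^n$, the iterates of $\mathcal P$ converge, and their limit yields a solution of~\eqref{eq:SDP}.
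\end{corollary}

\begin{proof}
For large $\alpha$, we have $\mathbf J+\alpha\mathbb I\succeq0$ and $\alpha/2\le|z_i|\le2\alpha$, and $\mathcal P$ is $C^1$-close to the identity, so that its differential is invertible. One step increases the objective by at least $\sum_i|z_i||\mathcal P(u)_i-u_i|^2$. The $i$-th row of the Riemannian gradient has norm at most $2|z_i||\mathcal P(u)_i-u_i|$. For an analytic objective on a compact analytic manifold, these two bounds and the \L ojasiewicz inequality imply that the iterates converge~\cite{AMA}. The limit is a fixed point, hence a critical point.

At a fixed point, the differential of $\mathcal P$ is the identity plus the Riemannian Hessian with its $i$-th block of rows divided by $2|z_i|$. If the point is not second-order critical for the maximization, this differential has an eigenvalue larger than $1$. For a $C^1$ map with an everywhere invertible differential, the initial points whose iterates converge to such fixed points form a null set~\cite{LPPSJR}. We conclude with Theorem~\ref{thm:sample}(ii).
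\end{proof}

\end{document}
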